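# Independence Testing Across a Privacy Barrier: Two Curators and the Role of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independence testing over $[k]\times[k]$ when the two attributes of each record are held by different curators, whose entire conversation must satisfy pure $\rho$-differential privacy. Let $\rho\le 1$, and let the distance parameter $\varepsilon$ be at most a small absolute constant. We show that $\Theta(k^2/(\varepsilon^2\rho^2))$ records are necessary and sufficient if the curators speak simultaneously, and $\Theta(k^{3/2}/(\varepsilon^2\rho^2))$ if one speaks and the other replies. Our main result is that every protocol, with any number of rounds and any amount of communication, needs $\Omega(k^{3/2}/(\varepsilon^2\rho))$ records. For constant $\rho$ the sample complexity is therefore $\Theta(k^{3/2}/\varepsilon^2)$, polynomially more than for a single trusted curator. The lower bounds rest on estimates of how well a private transcript can predict the joint collisions of the two attributes.

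## I. Introduction

The question of whether two attributes are related often arises when nobody holds both. A hospital knows the diagnoses of a group of people, an employer knows their occupations, and neither may disclose its column of the table. *Two-party differential privacy* [12, 17] models this situation. Each curator computes freely on its own column, but the messages they exchange must protect every individual entry.

Independence testing is well understood when the two attributes of a record are kept together. At a constant privacy level, a single trusted curator needs $\tilde O(k/\varepsilon^2)$ records [4], essentially the cost without privacy. If every individual privatizes their own record, Acharya, Canonne, Freitag, Sun, and Tyagi [1] showed that the cost with public coins is $\Theta(k^2/(\varepsilon^2\rho^2))$.

The optimal protocol of [1] hashes the two attributes separately, which suggests that they need not be kept together. The lower bounds of [1] do not cover curators, however, because they require each message to depend on one record. A curator sees a whole column. It can count collisions, pool noise over many records, and revisit the same records after every reply. This leads to the following question.

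> *How many records do two curators need to test the independence of their columns under differential privacy? Can enough interaction bring them to the sample complexity of a single curator?*

For constant $\rho$, we determine this number up to a constant factor. One reply saves a factor $\sqrt k$ over simultaneous releases. All further rounds together save only a constant factor, and a gap of $\tilde\Omega(\sqrt k)$ to the single curator remains.

### A. Results and techniques

Table I summarizes the bounds. Formal definitions are in Section II.

**Table I.** Sample complexity of independence testing under pure $\rho$-differential privacy, $\rho\le1$. Our lower bounds assume $\varepsilon\le 1/480$.

| Model | Upper bound | Lower bound |
|---|---|---|
| Local, public coins [1] | $O\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ | $\Omega\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |
| **Two curators, simultaneous** | $O\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ | $\Omega\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |
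| **Two curators, one-way** | $O\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\big)$ | $\Omega\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\big)$ |
| **Two curators, unrestricted** | $O\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\big)$ | $\Omega\big(\frac{k^{3/2}}{\varepsilon^2\rho}+\frac{k}{\varepsilon^2\rho^2}\big)$ |
| One curator, constant $\rho$ [4] | $\tilde O\big(\frac{k}{\varepsilon^2}\big)$ | $\Omega\big(\frac{k}{\varepsilon^2}\big)$ |

The rows in bold are proved in Theorems 1–3. The simultaneous and one-way bounds are tight in all three parameters. The unrestricted bounds are tight in $k$ and $\varepsilon$ for constant $\rho$. For small $\rho$ they differ by a factor of order $\min(1/\rho,\sqrt k)$, which we do not close.

The protocols are simple and use no public randomness. In the one-way protocol, the first curator hashes each entry to a noisy bit and the second releases noisy histograms weighted by these bits. In the simultaneous protocol, both hash their entries and release noisy sums over short blocks.

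The main work is in the lower bounds. We first show that any successful test must reveal a fixed amount about one degree-two statistic, a signed count of pairs of records that collide in both attributes. It suffices to study this statistic when the two columns are uniform and independent.

Splitting the records into two groups makes the statistic bilinear in the groups. For unrestricted protocols we reveal one group, which leaves a sum of bilinear forms over the other. We control this sum by exposing the two columns in opposite orders. The resulting inequality, Lemma 5, involves neither the number of rounds nor the length of the messages.

The other two models need sharper estimates. For one-way protocols we use a martingale decomposition of the first curator's column. For simultaneous protocols we reveal *different* groups of the two columns and obtain a self-bounding inequality.

### B. Related prior work

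Locally private independence testing is studied in [1], using the lower bound framework of [2]. Lower bounds for identity testing extend to sequentially interactive local protocols [3, 5]. In these works, each message is computed from a single fresh record.

McGregor et al. [17] separated two-party from central differential privacy for computing the inner product of two given columns. We use their observation that, given the transcript, independent inputs remain independent and each entry remains nearly uniform. Their separation occurs at additive error about $\sqrt n$, which is also the size of the sampling error, so it does not by itself give a gap in sample complexity that grows with $k$. If privacy is required only against efficient adversaries, secure computation lets two curators emulate one [18]. Our results concern the information-theoretic notion.

Vepakomma et al. [23] give a private two-party independence test based on distance correlation, with accuracy guarantees for the statistic. Amorino and Gloter [6] study estimation when each attribute of each record is randomized separately. Chakraborty, Auddy, and Cai [9] study the estimation of a scalar correlation by two curators, and the use of noisy block sums in Section III-B follows their approach. We are not aware of earlier bounds that determine the dependence on the alphabet size for two curators.

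Related two-party problems under communication constraints appear in [7, 14, 21]. The opposite-order decomposition in Lemma 5 is an $L^2$ analogue of the tensorization used by Hadar, Liu, Polyanskiy, and Shayevitz [14]. The reduction to second derivatives through interpolation and restrictions is modelled on work on Fourier growth [10, 13, 20].

### C. Organization

Section II defines the model. Section III gives the two protocols. Section IV-A reduces the lower bounds to the collision statistic, Sections IV-B to IV-D bound that statistic in the three models, and Section IV-E completes the proof. The Appendix proves a maximal inequality.

## II. The setup: two-party privacy and testing protocols

### A. Notation

We write $[k]=\{1,\dots,k\}$, and logarithms are natural. For vectors, $|\cdot|$ is the Euclidean norm and $\mathbf e_y$ is a standard basis vector. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\preceq$ is the positive semidefinite order. Total variation distance is denoted $d_{\rm TV}$.

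A distribution $\mathbf p$ on $[k]\times[k]$ has marginals $\mathbf p_1,\mathbf p_2$. It is *$\varepsilon$-far from independent* if its distance to every product distribution exceeds $\varepsilon$. By the triangle inequality (see [8]),

$$d_{\rm TV}(\mathbf p,\mathbf p_1\otimes\mathbf p_2)>3\varepsilon\quad\Longrightarrow\quad \mathbf p\text{ is }\varepsilon\text{-far from independent}.\tag{1}$$

### B. Differential privacy and protocols

There are $n$ records $(X_i,Y_i)\in[k]\times[k]$. Alice holds $X=(X_1,\dots,X_n)$ and Bob holds $Y=(Y_1,\dots,Y_n)$.

**Definition 1 (Protocols).** In a *protocol*, the curators exchange finitely many messages. Each message is a function of the sender's column, the sender's private coins, a public seed, and the earlier messages. The seed and the messages take values in countable sets, and together they form the *transcript* $T$.

A protocol is *one-way* if Alice sends one message and Bob then sends one message. It is *simultaneous* if, in addition, Bob's message is computed without seeing Alice's.

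**Definition 2 (Privacy).** A protocol is *$\rho$-private* if

$$\Pr[T=\omega\mid x,y]\le e^\rho\Pr[T=\omega\mid x',y']$$

for every $\omega$ and all inputs $(x,y),(x',y')$ that differ in one entry of one column.

If we fix the values of some records, we obtain a $\rho$-private protocol of the same type on the remaining records. We call this *freezing* the fixed records.

### C. Independence testing

The records are drawn i.i.d. from an unknown $\mathbf p$. A referee sees $T$ and rejects with probability $\phi(T)$. The protocol solves *$(k,\varepsilon)$-independence testing* if the rejection probability is at most $1/3$ for every product distribution, and at least $2/3$ for every $\mathbf p$ that is $\varepsilon$-far from independent.

## III. Private independence testing with two curators

Both protocols use the discrete Laplace distribution $\mathrm{Lap}_\rho$, which gives an integer $z$ probability proportional to $e^{-\rho|z|/4}$. It has mean zero, variance at most $32/\rho^2$, fourth moment $O(\rho^{-4})$, and tails $\Pr[|z|\ge r]\le2e^{-\rho r/4}$. Adding independent copies to the coordinates of an integer vector with $\ell_1$ sensitivity at most $4$ is $\rho$-differentially private [11].

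View $\Delta=\mathbf p-\mathbf p_1\otimes\mathbf p_2$ as a $k\times k$ matrix. The next lemma measures how much of $\Delta$ survives hashing one attribute or both. Part (ii) is a form of the product hashing in [1], which also appears in streaming algorithms [16].

**Lemma 1.** *Let $\mathbf p$ be $\varepsilon$-far from independent, and let $f,g$ be independent and uniform on $\{\pm1\}^k$. Then*

$$\text{(i)}\ \ \Pr\Big[\|\Delta^\top f\|_1\ge \frac{\varepsilon}{\sqrt{2k}}\Big]\ge\frac18,\qquad \text{(ii)}\ \ \Pr\Big[|f^\top\Delta g|\ge \frac\varepsilon k\Big]\ge\frac1{16}.$$

*Proof.* We have $\sum_{x,y}|\Delta_{xy}|>2\varepsilon$. Let $\kappa$ be the sum of the Euclidean norms of the columns of $\Delta$, so that $\kappa\ge2\varepsilon/\sqrt k$. Khintchine's inequality $\mathbb E|\langle f,z\rangle|\ge|z|/\sqrt2$ [22] gives $\mathbb E\|\Delta^\top f\|_1\ge \kappa/\sqrt2$. The triangle inequality in $L^2$ gives $\mathbb E\|\Delta^\top f\|_1^2\le \kappa^2$. The Paley–Zygmund inequality at half the mean proves (i).

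For (ii), $\mathbb E(f^\top\Delta g)^2=\|\Delta\|_F^2\ge4\varepsilon^2/k^2$. The fourth-moment bound for Rademacher sums, applied to $g$ and then to $f$, gives $\mathbb E(f^\top\Delta g)^4\le9\|\Delta\|_F^4$. Apply Paley–Zygmund to $(f^\top\Delta g)^2$ at a quarter of its mean. ∎

### A. One-way protocols

When Bob hears Alice first, he need not hash his attribute. He can compare her bits with all $k$ of his symbols and add noise only to the totals.

**Algorithm 1: One-way independence testing.** Set $\lambda=\tanh(\rho/2)$, $\tau=\lambda^2\varepsilon^2/(12k)$, and $m=\lceil C\sqrt k/\tau\rceil$ for a large absolute constant $C$. Run 18 trials in parallel on disjoint records, and reject if any trial rejects. A trial uses a set $S_0$ of $m$ records and two sets $S_1,S_2$ of $m$ pairs of records, all disjoint.

1. Alice draws a uniform $f\colon[k]\to\{\pm1\}$. For every record $i$ appearing in $S_1$ or $S_2$, she sends $Z_i$, which is $f(X_i)$ flipped with probability $1/(e^\rho+1)$.
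2. Bob draws vectors $N^{(0)},N^{(1)},N^{(2)}$ with independent $\mathrm{Lap}_\rho$ entries and sends
$$\hat{\mathbf p}=\frac1m\Big(\sum_{i\in S_0}\mathbf e_{Y_i}+N^{(0)}\Big),\qquad H^{(r)}=\frac1m\Big(\sum_{(i,i')\in S_r}(Z_i-Z_{i'})\mathbf e_{Y_i}+N^{(r)}\Big),\quad r=1,2.$$
3. The referee sets $u_y=\max(\hat{\mathbf p}_y,0)+1/k$. The trial rejects if $\Gamma:=\sum_yH_y^{(1)}H_y^{(2)}/u_y\ge\tau$.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon,\rho\in(0,1]$, there is a one-way $\rho$-private protocol for $(k,\varepsilon)$-independence testing that uses $O(k^{3/2}/(\varepsilon^2\rho^2))$ records and no public seed.*

*Proof.* Alice uses randomized response. Given her message, a change to one of Bob's entries changes his three sums by at most $4$ in total $\ell_1$ norm. The protocol is therefore $\rho$-private. Since $\lambda=\Theta(\rho)$, it uses the stated number of records.

Fix a trial and its hash $f$. By Bernstein's inequality and the tail bound for the noise, the event

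$$|\hat{\mathbf p}_y-\mathbf p_2(y)|\le\tfrac12\big(\mathbf p_2(y)+1/k\big)\quad\text{for all }y$$

fails with probability at most $2k(e^{-m/(36k)}+e^{-\rho m/(16k)})$. This is at most $1/200$ when $C$ is large. Condition on a value of $\hat{\mathbf p}$ in this event and let $D=\operatorname{diag}(u)$. Then $u_y\ge\frac12(\mathbf p_2(y)+1/k)$ and $\sum_yu_y\le3$.

The vectors $H^{(1)},H^{(2)}$ are i.i.d. with mean $v=\lambda\Delta^\top f$. Since $m\ge8k/\rho^2$, their covariance satisfies

$$\Sigma\preceq\frac4m\operatorname{diag}(\mathbf p_2)+\frac{32}{\rho^2m^2}I\preceq\frac8mD.$$

Hence $\mathbb E\Gamma=v^\top D^{-1}v$ and

$$\operatorname{Var}\Gamma=\operatorname{tr}\big((D^{-1}\Sigma)^2\big)+2v^\top D^{-1}\Sigma D^{-1}v\le\frac{64k}{m^2}+\frac{16}{m}\mathbb E\Gamma.$$

For a product distribution, $\mathbb E\Gamma=0$. If the event of Lemma 1(i) holds, Cauchy–Schwarz gives $\mathbb E\Gamma\ge\|v\|_1^2/3\ge2\tau$. In both cases Chebyshev's inequality bounds the error of the trial by $64k/(m\tau)^2+32/(m\tau)\le1/200$.

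A product distribution is thus rejected with probability at most $18/100$. A far distribution is accepted with probability at most $(7/8)^{18}+1/100<1/3$. ∎

### B. Simultaneous protocols

Without a reply, both curators hash. If both also randomized every entry, the cost of privacy would be paid twice. They instead add noise to sums over about $1/\rho^2$ records, where it is no larger than the worst-case sampling noise, up to a constant.

**Algorithm 2: Simultaneous independence testing.** Set $m=\lceil1/\rho^2\rceil$ and $L=\lceil Ck^2/\varepsilon^2\rceil$ for a large absolute constant $C$. Run 40 trials in parallel on disjoint records, and reject if any trial rejects. A trial uses blocks $S_1,\dots,S_L$, each consisting of $m$ pairs of fresh records.

1. Alice draws a uniform $f\colon[k]\to\{\pm1\}$, and Bob draws a uniform $g\colon[k]\to\{\pm1\}$.
2. With independent $\mathrm{Lap}_\rho$ variables $N_r,N'_r$, they send, respectively,
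$$\alpha_r=\sum_{(i,i')\in S_r}\big(f(X_i)-f(X_{i'})\big)+N_r,\qquad \beta_r=\sum_{(i,i')\in S_r}\big(g(Y_i)-g(Y_{i'})\big)+N_r',\qquad r\in[L].$$
3. The trial rejects if $\big|\frac1{2mL}\sum_r\alpha_r\beta_r\big|\ge\varepsilon/(2k)$.

**Theorem 2.** *For every $k\ge2$ and $\varepsilon,\rho\in(0,1]$, there is a simultaneous $\rho$-private protocol for $(k,\varepsilon)$-independence testing that uses $O(k^2/(\varepsilon^2\rho^2))$ records and no public seed.*

*Proof.* Each entry affects one sum by at most $2$, which gives privacy. Fix $f$ and $g$. Then $\mathbb E[\alpha_r\beta_r]=2m\,f^\top\Delta g$, and $\mathbb E\alpha_r^4$ and $\mathbb E\beta_r^4$ are both $O(m^2)$. The average in Step 3 therefore has mean $f^\top\Delta g$ and variance $O(1/L)$. For large $C$, it is strictly within $\varepsilon/(2k)$ of its mean with probability at least $199/200$. By Lemma 1(ii), the two error probabilities are at most $40/200$ and $(15/16)^{40}+1/200<1/3$. ∎

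## IV. Lower bounds

**Theorem 3.** *Let $k\ge2$, $\varepsilon\in(0,1/480]$, and $\rho\in(0,1]$. Suppose that a $\rho$-private protocol solves $(k,\varepsilon)$-independence testing with $n$ records.*

1. *With no restriction on the protocol, $n=\Omega\Big(\dfrac{k^{3/2}}{\varepsilon^2\rho}+\dfrac{k}{\varepsilon^2\rho^2}\Big)$.*
2. *If the protocol is one-way, $n=\Omega\Big(\dfrac{k^{3/2}}{\varepsilon^2\rho^2}\Big)$.*
3. *If the protocol is simultaneous, $n=\Omega\Big(\dfrac{k^{2}}{\varepsilon^2\rho^2}\Big)$.*

Throughout this section we set

$$\ell=\lfloor k/2\rfloor,\qquad\gamma=240\,\varepsilon\le\tfrac12,\qquad J=n\rho^2.$$

### A. Reduction to a collision statistic

We use only $2\ell$ symbols and identify them with $[\ell]\times\{\pm1\}$. Encode a symbol by $\psi(s,\sigma)=\sigma\sqrt\ell\,\mathbf e_s\in\mathbb R^\ell$, and write $\xi_i=\psi(X_i)$ and $\eta_i=\psi(Y_i)$. For $\theta\in[-1,1]^{\ell\times\ell}$, define a bivariate version of Paninski's family [19]:

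$$\mathbf p_\theta(x,y)=\frac{1+\ell^{-1}\psi(x)^\top\theta\,\psi(y)}{(2\ell)^2}.$$

Both marginals of $\mathbf p_\theta$ are uniform, their product is $\mathbf p_0$, and

$$d_{\rm TV}(\mathbf p_\theta,\mathbf p_0)=\frac1{2\ell^2}\sum_{s,t}|\theta_{st}|.\tag{2}$$

We say that the inputs are *uniform* when the records are i.i.d. from $\mathbf p_0$. In that case all the $\xi_i$ and $\eta_i$ are independent and centered, with identity covariance.

For a partition $(A,B)$ of the records and weights $w\in[0,1]^{\ell\times\ell}$, the *collision statistic* is

$$Q_w=\sum_{i\in A}\sum_{j\in B}\sum_{s,t}w_{st}\,\xi_{i,s}\,\xi_{j,s}\,\eta_{i,t}\,\eta_{j,t}.$$

**Lemma 2 (Reduction).** *Fix one of the three classes of protocols in Theorem 3. Suppose that, under uniform inputs,*

$$\mathbb E\big[\mathbb E[Q_w\mid T]^2\big]\le\Lambda$$

*for every $\rho$-private protocol of this class on at most $n$ records, every partition, and every $w$. If a $\rho$-private protocol of this class solves $(k,\varepsilon)$-independence testing with $n$ records, then $\Lambda\ge\ell^4/(225\gamma^4)$.*

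*Proof.* Let $R(\theta)$ be the rejection probability under $\mathbf p_\theta$. It is a polynomial in $\theta$. Let $\zeta$ be an $\ell\times\ell$ matrix with independent entries uniform on $[-1,1]$.

The expected fraction of entries with $|\zeta_{st}|\le1/20$ is $1/20$. By Markov's inequality this fraction is below $1/2$ with probability at least $9/10$. In that case (2) gives $d_{\rm TV}(\mathbf p_{\gamma\zeta},\mathbf p_0)>\gamma/80=3\varepsilon$. By (1),

$$\mathbb E R(\gamma\zeta)-R(0)\ge\frac9{10}\cdot\frac23-\frac13=\frac4{15}.\tag{3}$$

For $z$ uniform on $[-1,1]$ and a polynomial $h$, integration by parts gives $\mathbb E[zh(z)]=\frac12\mathbb E[(1-z^2)h'(z)]$. Applying this in each coordinate,

$$\frac{d}{dr}\mathbb ER(r\zeta)=\frac r2\,\mathbb E\sum_{s,t}(1-\zeta_{st}^2)\,\frac{\partial^2R}{\partial\theta_{st}^2}(r\zeta).\tag{4}$$

Now fix $w$, and fix $\theta$ with all entries in $[-1/2,1/2]$. Differentiating the product distribution of the records gives

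$$\frac{\partial^2R}{\partial\theta_{st}^2}(\theta)=\frac1{\ell^2}\sum_{i\ne j}\mathbb E_{ij}\big[\phi(T)\,\xi_{i,s}\eta_{i,t}\,\xi_{j,s}\eta_{j,t}\big],$$

where under $\mathbb E_{ij}$ the records $i$ and $j$ have law $\mathbf p_0$ and all others have law $\mathbf p_\theta$.

Since $\mathbf p_\theta=\frac14\mathbf p_0+\frac14\mathbf p_0+\frac12\mathbf p_{2\theta}$, we can generate the data as follows. Assign each record independently to $A$, $B$, or $F$ with probabilities $\frac14,\frac14,\frac12$. Draw the records in $A\cup B$ from $\mathbf p_0$ and those in $F$ from $\mathbf p_{2\theta}$. The event $\{i\in A,\ j\in B\}$ has probability $1/16$, and given this event the data have the law used in $\mathbb E_{ij}$. Therefore

$$\sum_{s,t}w_{st}\frac{\partial^2R}{\partial\theta_{st}^2}(\theta)=\frac{16}{\ell^2}\,\mathbb E[\phi(T)\,Q_w].$$

Condition on the assignment and freeze the records in $F$. What remains is a protocol of the same class with uniform inputs. As $0\le\phi\le1$, we get $|\mathbb E[\phi(T)Q_w]|\le\sqrt\Lambda$.

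Use this in (4) with $w_{st}=1-\zeta_{st}^2$ and integrate over $r\in[0,\gamma]$. The left side of (3) is then at most $4\gamma^2\sqrt\Lambda/\ell^2$, which proves the lemma. ∎

From here until Section IV-E, the inputs are uniform. Privacy enters the proofs only through the next lemma. Let

$$\mathcal K=\{a\in\mathbb R^\ell:\ \|a\|_\infty\le\rho/\sqrt\ell\},$$

and note that $|a|\le\rho$ for every $a\in\mathcal K$.

**Lemma 3 (cf. [17]).** *For a $\rho$-private protocol, $X$ and $Y$ are independent given $T$. Moreover, for every $i$ and every set $S$ of records with $i\notin S$,*

$$\mathbb E[\xi_i\mid T,X_S]\in\mathcal K,\qquad\mathbb E[\xi_i\xi_i^\top\mid T,X_S]\preceq3I.$$

*The same bounds hold for $\eta_i$ given $(T,Y_S)$.*

*Proof.* A transcript $\omega$ occurs exactly when the seed, Alice's coins, and Bob's coins are each consistent with it. Thus $\Pr[T=\omega\mid x,y]=\mu_\omega(x)\nu_\omega(y)$ for some nonnegative functions $\mu_\omega,\nu_\omega$. Given $T=\omega$, the columns are independent and the law of $X$ is proportional to $\mu_\omega$.

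By privacy, changing one entry changes $\mu_\omega$ by a factor of at most $e^\rho$. This remains true after summing over the entries outside $S\cup\{i\}$. The $2\ell$ conditional probabilities of $X_i$ therefore lie in $[q,e^\rho q]$ for some $q\le1/(2\ell)$. Any two differ by at most $(e^\rho-1)/(2\ell)\le\rho/\ell$, which gives the first bound. The matrix $\xi_i\xi_i^\top$ is diagonal, and each diagonal entry has conditional mean at most $e^\rho\le3$. ∎

We also need a maximal inequality, proved in the Appendix.

**Lemma 4.** *Let $v(b)$ be a random vector that depends linearly on $b\in\mathbb R^\ell$. Suppose that for each $b\in\mathcal K$ its coordinates are independent, centered, and at most $\rho$ in absolute value. Then for every fixed $G\succeq0$,*

$$\mathbb E\max_{b\in\mathcal K}v(b)^\top G\,v(b)\le\rho^2\big(2\operatorname{tr}G+3\ell\,\|G\|\big).$$

### B. Unrestricted protocols

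We first treat statistics of degree one in the records. The statistic $W$ below has variance $m\|M\|_F^2$. The lemma says that a private conversation reveals only the part of this variance that is seen along a single vector of $\mathcal K$.

**Lemma 5.** *Consider any $\rho$-private protocol on $m$ records. For a fixed $M\in\mathbb R^{\ell\times\ell}$, let $W=\sum_{i=1}^m\xi_i^\top M\eta_i$. Then*

$$\mathbb E\big[\mathbb E[W\mid T,Y]^2\big]\le3m\Big(\max_{a\in\mathcal K}|M^\top a|^2+\max_{b\in\mathcal K}|Mb|^2\Big).$$

*Proof.* Let $W_i=\xi_i^\top M\eta_i$, and define

$$a_i=\mathbb E[\xi_i\mid T,X_{<i}],\qquad b_i=\mathbb E[\eta_i\mid T,Y_{>i}],\qquad h_i=(\xi_i-a_i)^\top M(\eta_i-b_i).$$

Let $\mathcal F_i=\sigma(T,Y,X_{<i})$ and $\mathcal G_i=\sigma(T,X,Y_{>i})$. The columns are independent given $T$, so $a_i=\mathbb E[\xi_i\mid\mathcal F_i]$ and $b_i=\mathbb E[\eta_i\mid\mathcal G_i]$. Consequently

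$$\mathbb E[h_i\mid\mathcal F_i]=\mathbb E[h_i\mid\mathcal G_i]=0.\tag{5}$$

If $j<i$, then $W_j$ and $h_j$ are $\mathcal F_i$-measurable. If $j>i$, they are $\mathcal G_i$-measurable. By (5), $h_i$ is orthogonal to $W_j$ and $h_j$ for every $j\ne i$. The $W_i$ are themselves independent and centered. It follows that the variables $W_i-h_i$ are pairwise orthogonal.

Equation (5) also gives $\mathbb E[h_i\mid T,Y]=0$. Hence

$$\mathbb E\big[\mathbb E[W\mid T,Y]^2\big]\le\mathbb E\Big(\sum_i(W_i-h_i)\Big)^2=\sum_i\mathbb E(W_i-h_i)^2.$$

Now write

$$W_i-h_i=a_i^\top M\eta_i+(\xi_i-a_i)^\top Mb_i.$$

The first term is $\mathcal F_i$-measurable and the second has mean zero given $\mathcal F_i$, so they are orthogonal. Conditioning on $(T,X)$ and applying Lemma 3, the first has second moment at most $3\,\mathbb E|M^\top a_i|^2$. Conditioning on $\mathcal F_i$, the second has second moment at most $3\,\mathbb E|Mb_i|^2$. Finally, $a_i,b_i\in\mathcal K$ by Lemma 3. ∎

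**Proposition 1.** *For every $\rho$-private protocol on at most $n$ records, every partition, and every $w$,*

$$\mathbb E\big[\mathbb E[Q_w\mid T,Y]^2\big]\le48\,\ell J\,(n+\ell\log\ell).$$

*Proof.* We have $Q_w=\sum_{i\in A}\xi_i^\top M\eta_i$, where $M_{st}=w_{st}\sum_{j\in B}\xi_{j,s}\eta_{j,t}$ depends only on the records in $B$. Conditioning additionally on $X_B$ can only increase the second moment. Freezing $B$ and applying Lemma 5 then gives

$$\mathbb E\big[\mathbb E[Q_w\mid T,Y]^2\big]\le3n\,\mathbb E\Big[\max_{a\in\mathcal K}|M^\top a|^2+\max_{b\in\mathcal K}|Mb|^2\Big].\tag{6}$$

The right side no longer involves the protocol.

To bound the second maximum, condition on $X_B$ and write $X_j=(s_j,\sigma_j)$. Put $v_j(b)=\sum_tw_{s_jt}\,b_t\,\eta_{j,t}$ for $j\in B$. These variables satisfy the hypotheses of Lemma 4. Since $Mb=\sum_{j\in B}v_j(b)\,\xi_j$, we have $|Mb|^2=v(b)^\top Gv(b)$, where $G$ is the Gram matrix of $(\xi_j)_{j\in B}$.

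Let $n_s=|\{j\in B:s_j=s\}|$. Then $\operatorname{tr}G\le n\ell$ and $\|G\|=\ell\max_sn_s$. Also

$$\mathbb E\max_sn_s\le\log\sum_s\mathbb Ee^{n_s}\le\log\ell+2n/\ell.$$

Lemma 4 now gives $\mathbb E\max_{b\in\mathcal K}|Mb|^2\le\rho^2\ell(8n+3\ell\log\ell)$. The first maximum in (6) satisfies the same bound, with the roles of the columns exchanged. ∎

### C. One-way protocols

Proposition 1 gives away the records in $B$, and with them one factor of $\rho^2$. For one-way protocols we can use the privacy of both groups.

**Proposition 2.** *For every one-way $\rho$-private protocol on at most $n$ records, every partition, and every $w$,*

$$\mathbb E\big[\mathbb E[Q_w\mid T,Y]^2\big]\le2\ell J^2+2\ell^2J.$$

*Proof.* Let $T_1$ consist of the seed and Alice's message. It is itself the transcript of a $\rho$-private protocol. Bob computes his message from $(T_1,Y)$ and his coins, and $Y$ is independent of $(X,T_1)$. Therefore

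$$\mathbb E[Q_w\mid T,Y]=\sum_t\sum_{i\in A,\,j\in B}U^t_{ij}\,\eta_{i,t}\eta_{j,t},\qquad U_{ij}^t:=\mathbb E[\xi_i^\top D_t\,\xi_j\mid T_1],$$

where $D_t=\operatorname{diag}(w_{1t},\dots,w_{\ell t})$. The products $\eta_{i,t}\eta_{j,t}$ are orthonormal, so the second moment equals $\sum_t\mathbb E\|U^t\|_F^2$.

Fix $t$, and take all expectations below conditionally on $T_1$. For $i\in A$, let $a_i=\mathbb E[\xi_i\mid X_B]$. For $j\in B$, let $c_j$ be the mean of $\xi_j$ given the earlier entries of $X_B$, and let $d_j=\xi_j-c_j$. Lemma 3 gives $|a_i|,|c_j|\le\rho$, and

$$U_{ij}^t=\mathbb E[a_i^\top D_tc_j]+\mathbb E[a_i^\top D_td_j].$$

The first term is at most $\rho^2$ in absolute value. The $d_j$ are martingale differences with $\mathbb E|d_j|^2\le\ell$. For every unit vector $z\in\mathbb R^B$ we thus have

$$\sum_jz_j\,\mathbb E[a_i^\top D_td_j]\le\rho\,\Big(\mathbb E\Big|\sum_jz_jd_j\Big|^2\Big)^{1/2}\le\rho\sqrt\ell.$$

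Hence $\sum_j(\mathbb E[a_i^\top D_td_j])^2\le\rho^2\ell$ for each $i$. It follows that $\|U^t\|_F^2\le2n^2\rho^4+2n\rho^2\ell$. Summing over $t$ completes the proof. ∎

### D. Simultaneous protocols

We now save a factor $\ell$ in the leading term. We reveal $X_B$ on Alice's side and $Y_A$ on Bob's side. Part of the resulting expression is bounded directly, and the rest is bounded in terms of the quantity being estimated.

**Proposition 3.** *For every simultaneous $\rho$-private protocol on at most $n$ records, every partition, and every $w$,*

$$\mathbb E\big[\mathbb E[Q_w\mid T]^2\big]\le4J^2+8\ell^2J.$$

*Proof.* By conditioning on the seed, we may assume that there is none. Fix $(A,B)$, and let $\Lambda$ be the supremum of the left side over all such protocols and all $w$. It is finite because $Q_w$ is uniformly bounded.

Take one protocol and one $w$. Write $T=(T_1,T_2)$ for the two messages, so that $(X,T_1)$ is independent of $(Y,T_2)$. For $i\in A$ and $j\in B$, define

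$$a_i=\mathbb E[\xi_i\mid T_1,X_B],\qquad V_{ij}^s=\mathbb E\Big[\sum_tw_{st}\,\eta_{i,t}\eta_{j,t}\ \Big|\ T_2\Big].$$

Then $\mathbb E[Q_w\mid T,X_B]=\sum_{s,i,j}a_{i,s}\,\xi_{j,s}V_{ij}^s$. Let $\Phi=\Phi(X_B)$ be the positive semidefinite matrix indexed by $A\times[\ell]$ with entries

$$\Phi_{is,i's'}=\mathbb E[a_{i,s}\,a_{i',s'}\mid X_B].$$

Jensen's inequality and independence give

$$\mathbb E\big[\mathbb E[Q_w\mid T]^2\big]\le\sum_{s,s'}\sum_{i,i'\in A}\sum_{j,j'\in B}\mathbb E\big[\Phi_{is,i's'}\,\xi_{j,s}\xi_{j',s'}\big]\cdot\mathbb E\big[V_{ij}^sV_{i'j'}^{s'}\big].\tag{7}$$

Given $X_B$, the vector $(\xi_i)_{i\in A}$ has identity second moment, and $(a_i)_{i\in A}$ is a conditional expectation of it. Thus $\Phi\preceq I$. Lemma 3 gives $\operatorname{tr}\Phi\le J$, and so

$$\|\Phi\|_F^2\le J.\tag{8}$$

*Terms with $j\ne j'$.* Fix $i,s,i',s'$. The products $\xi_{j,s}\xi_{j',s'}$ with $j<j'$ are orthonormal, and so are those with $j>j'$. Bessel's inequality gives

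$$\sum_{j\ne j'}\big(\mathbb E[\Phi_{is,i's'}\,\xi_{j,s}\xi_{j',s'}]\big)^2\le2\,\mathbb E\,\Phi_{is,i's'}^2.$$

By (8), the squares of the first factors in these terms of (7) sum to at most $2J$.

For the second factors, let $(\tilde V^s)_s$ be an independent copy of $(V^s)_s$. For fixed $s,s'$,

$$\sum_{i,i',j,j'}\big(\mathbb E[V_{ij}^sV_{i'j'}^{s'}]\big)^2=\mathbb E\big[\langle\tilde V^s,V^s\rangle\,\langle\tilde V^{s'},V^{s'}\rangle\big].\tag{9}$$

Consider the simultaneous protocol in which both curators run Bob's mechanism on their own columns. It is $\rho$-private; call its transcript $T'$. With the weights $w'_{tt'}=w_{st}w_{st'}\in[0,1]$, the variable $\mathbb E[Q_{w'}\mid T']$ has the same law as $\langle\tilde V^s,V^s\rangle$. Hence $\mathbb E\langle\tilde V^s,V^s\rangle^2\le\Lambda$ for every $s$, and (9) is at most $\Lambda$.

There are $\ell^2$ pairs $(s,s')$. By Cauchy–Schwarz, the terms of (7) with $j\ne j'$ sum to at most $\ell\sqrt{2J\Lambda}$.

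*Terms with $j=j'$.* These vanish unless $s=s'$, because $\xi_j$ has a single nonzero coordinate. Their sum is

$$\sum_{j,s}\mathbb E\big[(V^s_{\cdot j})^\top G^{j,s}\,V^s_{\cdot j}\big],\qquad G^{j,s}_{ii'}:=\mathbb E[\xi_{j,s}^2\,\Phi_{is,i's}].$$

Since $\mathbb E\xi_{j,s}^2=1$, $0\preceq\Phi\preceq I$, and $|a_{i,s}|\le\rho/\sqrt\ell$, we have $0\preceq G^{j,s}\preceq I$ and $\operatorname{tr}G^{j,s}\le J/\ell$.

Fix $j,s$, and put $v_i(b)=\sum_tw_{st}\,b_t\,\eta_{i,t}$ for $i\in A$. Then $V^s_{\cdot j}=\mathbb E[v(b_j)\mid T_2]$, where $b_j=\mathbb E[\eta_j\mid T_2,Y_A]\in\mathcal K$. By Jensen's inequality and Lemma 4,

$$\mathbb E\big[(V^s_{\cdot j})^\top G^{j,s}\,V^s_{\cdot j}\big]\le\mathbb E\max_{b\in\mathcal K}v(b)^\top G^{j,s}v(b)\le\rho^2\Big(\frac{2J}\ell+3\ell\Big).$$

There are at most $n\ell$ pairs $(j,s)$, so these terms sum to at most $2J^2+3\ell^2J$.

Adding the two parts and taking the supremum,

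$$\Lambda\le2J^2+3\ell^2J+\ell\sqrt{2J\Lambda}\le2J^2+4\ell^2J+\Lambda/2,$$

which is the claim. ∎

### E. Proof of Theorem 3

By Jensen's inequality, the bounds of Propositions 1 and 2 also hold when we condition on $T$ alone. Lemma 2 shows that, in each model, the bound of the corresponding proposition is $\Omega(\ell^4/\gamma^4)$.

*Simultaneous protocols.* We get $J^2+\ell^2J=\Omega(\ell^4/\gamma^4)$. Since $\gamma\le1$, this implies $J=\Omega(\ell^2/\gamma^2)$, which is Item 3.

*One-way protocols.* We get $\ell J^2+\ell^2J=\Omega(\ell^4/\gamma^4)$. This implies $J=\Omega(\ell^{3/2}/\gamma^2)$, which is Item 2.

*Unrestricted protocols.* One of $\ell n^2\rho^2$ and $\ell^2n\rho^2\log\ell$ is $\Omega(\ell^4/\gamma^4)$. Since $\log\ell\le\sqrt\ell$ and $\gamma,\rho\le1$, either case gives $n=\Omega(\ell^{3/2}/(\gamma^2\rho))$.

It remains to prove the second term of Item 1. Let $\zeta$ be an $\ell\times\ell$ submatrix of a Hadamard matrix of order less than $2\ell$. Its entries are $\pm1$ and $\|\zeta\|^2\le2\ell$. By (1) and (2), $\mathbf p_{\gamma\zeta}$ is $\varepsilon$-far from independent, so $R(\gamma\zeta)-R(0)\ge1/3$.

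For $r\in[0,\gamma]$, differentiate once and use the random assignment from the proof of Lemma 2 with $\theta=r\zeta$. Freezing all records outside $A$ and applying Lemma 5 gives

$$\frac d{dr}R(r\zeta)=\frac4\ell\,\mathbb E\Big[\phi(T)\sum_{i\in A}\xi_i^\top\zeta\,\eta_i\Big]\le\frac4\ell\sqrt{6n\rho^2\|\zeta\|^2}\le14\sqrt{J/\ell}.$$

Integrating, $14\gamma\sqrt{J/\ell}\ge1/3$. Thus $n=\Omega(k/(\varepsilon^2\rho^2))$. ∎

**Remark.** Items 1 and 2 hold even if Bob makes the decision using his raw column, with no privacy requirement on the decision. Lemma 5 and Propositions 1 and 2 already condition on $(T,Y)$, and the remaining arguments are unchanged when $\phi(T)$ is replaced by $\phi(T,Y)$.

## Appendix: Proof of Lemma 4

We use Gaussian linearization, as in [15]. Assume $G\ne0$. Fix $b\in\mathcal K$, and let $v=v(b)/\rho$ and $\lambda=1/(4\|G\|)$. Let $g$ be an independent standard Gaussian vector, and let $\mu_i$ be the eigenvalues of $G$. Hoeffding's lemma gives

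$$\mathbb Ee^{\lambda v^\top Gv}=\mathbb Ee^{\sqrt{2\lambda}\,g^\top G^{1/2}v}\le\mathbb Ee^{\lambda g^\top Gg}=\prod_i(1-2\lambda\mu_i)^{-1/2}\le e^{2\lambda\operatorname{tr}G}.$$

The last step uses $-\frac12\log(1-x)\le x$ for $x\in[0,1/2]$.

The function $b\mapsto v(b)^\top Gv(b)$ is convex, so its maximum over $\mathcal K$ is attained at one of the $2^\ell$ vertices. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality,

$$\rho^{-2}\,\mathbb E\max_{b\in\mathcal K}v(b)^\top Gv(b)\le\frac{\ell\log2+2\lambda\operatorname{tr}G}{\lambda}\le3\ell\|G\|+2\operatorname{tr}G.\qquad∎$$
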